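# A Short Proof of the Square-Root Regret Bound in Linear Quadratic Control: The Memoryless Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ziemann and Sandberg showed that regular adaptive policies incur regret $\Omega(\sqrt T)$ on an uninformative memoryless plant, provided they converge at a polynomial rate and have small bias. We give an elementary proof that needs neither proviso. An uninformative plant ignores some input direction. The energy spent in that direction bounds both factors in one Cauchy–Schwarz inequality, and all of it is charged to the regret.**

## I. Introduction

The regret of adaptive linear quadratic control grows like $\log T$ in some problems and like $\sqrt T$ in others. Ziemann and Sandberg [1] studied this dichotomy in a tracking problem without state. Their main result [1, Theorem 5.2] concerns *uninformative* plants, where the optimal law produces singular Fisher information. It gives regret $\Omega(\sqrt T)$ for policies that are regular, $\alpha$-fast convergent and $(1/2)$-unbiased, and $\Omega(T^{1/3})$ without the last condition. The proof combines a Cramér–Rao bound for singular information matrices, Wedin's perturbation theorem for singular subspaces, and a balancing of convergence rates.

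*a) Contribution:* We prove the $\Omega(\sqrt T)$ bound without these three tools. The whole argument consists of Lemmas 3.1, 4.2 and 4.3 and the proof of Theorem 5.1, each a few lines long. It applies to every regular policy and gives an explicit constant. In particular, it raises $T^{1/3}$ to $\sqrt T$, which answers the question in [1, Section VI] about relaxing unbiasedness. The appendix is not used in the proof. It shows that the rate is attained and that two hypotheses retained from [1] are necessary.

*b) Related Work:* The principle that small regret limits information is not ours. It underlies the dynamic pricing bounds of Broder and Rusmevichientong [2] and Keskin and Zeevi [3]. Closest to this note are the later papers of Ziemann and Sandberg [4], [5]. They bound the Fisher information in uninformative directions by the regret and then apply van Trees' inequality; see also Liu [6]. Perturbations that the optimal law cannot detect also drive the testing arguments of [7], [8], [9].

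These results cover all policies, but they bound the worst regret over a set of plants, whereas [1] bounds the regret at the given plant. Their proofs need a prior or a family of alternatives, with estimates valid across that family. Our argument is an infinitesimal version of the same principle, in which everything is evaluated at the true plant. The ordinary Cramér–Rao bound has also been used for static scalar problems in [10], assuming an unbiased and efficient estimator.

*c) Notation:* The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\dagger$ the pseudoinverse, and $\nabla$ a gradient or Jacobian. We write $f=\Omega(g)$ if $\liminf f/g>0$, and $\tilde O$ hides powers of a logarithm. An expectation without subscript is taken under the true plant.

## II. Problem Formulation

The plant and the stage cost are

$$y_t=Bu_t+w_t,\qquad \ell_t(u)=\|r_t-Bu\|^2+\lambda\|u\|^2, \tag{1}$$

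where $B\in\mathbb R^{n\times m}$ is nonzero and unknown, and $\lambda\ge0$. We keep the standing assumptions of [1, Section II].

- There is a unique optimal law of the form $u_t=Kr_t$. Its gain is $K=K(B)=(B^\top B+\lambda I)^\dagger B^\top$.
- The reference is known in advance. For some $c,c'>0$ and all large $t$, it satisfies $\sum_{k\le t}r_kr_k^\top\succ ctI+o(t)$ and $\|r_t\|>c'$.
- The noise is i.i.d. and centered, with a density $q$ that is differentiable in quadratic mean. Thus $\psi=-\nabla\log q$ satisfies $\mathbf E\psi(w_t)=0$, and $J=\mathbf E\,\psi(w_t)\psi(w_t)^\top$ is finite.

A policy computes $u_t$ from past inputs and outputs. We also allow an independent random seed. Given the seed, the outputs before time $t$ have likelihood $p_{t,B}=\prod_{k<t}q(y_k-Bu_k)$. Gradients of means are taken under the integral sign, so that for each coordinate $f$ of $u_t$,

$$\nabla_B\mathbf E_B f=\mathbf E_B\big[f\,\nabla_B\log p_{t,B}\big]. \tag{2}$$

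This is the usual smoothness condition behind the Cramér–Rao inequality. It is implicit in [1], which applies that inequality to the policy (see footnote 1, Theorem 4.2 and Corollary 4.3 there). It holds, for example, if the noise is Gaussian and each $u_t$ is bounded.

**Definition 2.1:** The regret of a policy is $R_T=\sum_{t=1}^T\mathbf E\,[\ell_t(u_t)-\ell_t(Kr_t)]$.

**Definition 2.2 ([1]):** Put $v_t=u_t-Kr_t$. A policy is

- *$\alpha$-fast convergent* if $\mathbf E\|v_t\|^2=o(t^{-2\alpha})$ for every $B$;
- *$\beta$-unbiased* if $\mathbf Ev_t=o(t^{-\beta})$;
- *regular* if $u_t=\hat K_tr_t$ with $\nabla_B\mathbf E_B\operatorname{vec}\hat K_t=\nabla_B\operatorname{vec}K+o(1)$.

In [1], regular policies are also required to be $\alpha$-fast convergent. We do not require this.

## III. Regret Decomposition

Suppose that $z$ is a unit vector with $Bz=0$. Denote the input along $z$ and its energy by

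$$x_t=z^\top u_t,\qquad V_T=\sum_{t=1}^T\mathbf Ex_t^2 .$$

**Lemma 3.1:** Every policy satisfies $R_T\ge\lambda V_T$.

*Proof:* Subtracting $x_tz$ from $u_t$ leaves $Bu_t$ unchanged and lowers $\|u_t\|^2$ by $x_t^2$. Since $Kr_t$ minimizes $\ell_t$,

$$\ell_t(u_t)=\ell_t(u_t-x_tz)+\lambda x_t^2\ge\ell_t(Kr_t)+\lambda x_t^2 .$$

Take expectations and sum over $t$. ∎

## IV. Information

*a) Uninformative Plants:* Let $I_t^*$ be the Fisher information about $B$ after $t$ rounds of the optimal law. As a quadratic form in a perturbation $\Delta\in\mathbb R^{n\times m}$ of $B$, it is

$$\Delta\mapsto\sum_{k\le t}(\Delta Kr_k)^\top J\,(\Delta Kr_k). \tag{3}$$

**Definition 4.1 ([1]):** Let $G=\nabla_B\operatorname{vec}K$, and let $\Pi_t$ be the orthogonal projection onto $\ker I_t^*$. For $\gamma>0$, the pair $(r_t,B)$ is *$\gamma$-uninformative* if $G\Pi_t\ne0$ and $\operatorname{tr}\big((I\otimes r_tr_t^\top)G\Pi_tG^\top\big)\ge\gamma$.

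We use only the consequence that $I_t^*$ is singular.

**Lemma 4.2:** If $I_t^*$ is singular for infinitely many $t$, then $\ker B\neq\{0\}$ and $\lambda>0$.

*Proof:* We have $J\succ0$, since otherwise $q$ would be constant in some direction and could not integrate to one. Choose $t$ such that $I_t^*$ is singular and $r_1,\dots,r_t$ span $\mathbb R^n$. By (3), some $\Delta\ne0$ has $\Delta K=0$. Hence $\operatorname{rank}B=\operatorname{rank}K<m$. If $\lambda$ were zero, we could add to $K$ any matrix with columns in $\ker B$ without changing the cost, contrary to uniqueness. ∎

*b) Information in an Ignored Direction:* With $z$ as in Section III, consider the plants

$$B_\theta=B+\theta z^\top,\qquad\theta\in\mathbb R^n .$$

Their likelihood is $\prod_{k<t}q(y_k-Bu_k-\theta x_k)$. Its logarithmic gradient at $\theta=0$ is the score

$$S_t=\sum_{k<t}x_k\,\psi(w_k).$$

**Lemma 4.3:** If $V_T<\infty$, then $\mathbf E\|S_t\|^2\le(\operatorname{tr}J)\,V_T$ for all $t\le T$.

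*Proof:* The vector $\psi(w_k)$ is centered and independent of $(x_1,\dots,x_k,w_1,\dots,w_{k-1})$. The terms of $S_t$ are therefore orthogonal in $L^2$, and $\mathbf E\|S_t\|^2=(\operatorname{tr}J)\sum_{k<t}\mathbf Ex_k^2$. ∎

## V. Fundamental Limitations

Theorem 5.2 of [1] assumes uninformativeness at a positive fraction of the times $t\le T$. Infinitely many such times are enough.

**Theorem 5.1:** Suppose that $(r_t,B)$ is $\gamma$-uninformative for infinitely many $t$. Then $\lambda>0$, and every regular policy satisfies

$$\liminf_{T\to\infty}\frac{R_T}{\sqrt T}\ \ge\ \frac{\lambda\kappa}{\sqrt{\operatorname{tr}J}},\qquad\text{where }\ \kappa=\frac{c'}{\lambda+\|B\|^2}.$$

In particular, $R_T=\Omega(\sqrt T)$.

*Proof:* Lemma 4.2 gives $\lambda>0$ and a unit vector $z\in\ker B$. By Lemma 3.1 we may assume that every $V_T$ is finite. Put $g_t=\nabla_\theta\mathbf E_{B_\theta}x_t\big|_{\theta=0}$.

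Since $K(B_\theta)=B_\theta^\top(B_\theta B_\theta^\top+\lambda I)^{-1}$ and $B_\theta z=\theta$, the optimal input along $z$ is

$$z^\top K(B_\theta)\,r_t=\theta^\top(B_\theta B_\theta^\top+\lambda I)^{-1}r_t .$$

Its gradient at $\theta=0$ is $(BB^\top+\lambda I)^{-1}r_t$. As $x_t=z^\top\hat K_tr_t$, regularity gives

$$g_t=\big((BB^\top+\lambda I)^{-1}+o(1)\big)r_t,\qquad\text{so}\qquad\liminf_{t\to\infty}\|g_t\|\ge\kappa. \tag{4}$$

On the other hand, $g_t=\mathbf E[x_tS_t]$ by (2). For $t\le T$, the Cauchy–Schwarz inequality and Lemma 4.3 give

$$\|g_t\|^2\le\mathbf Ex_t^2\cdot\mathbf E\|S_t\|^2\le\mathbf Ex_t^2\cdot(\operatorname{tr}J)\,V_T .$$

Summing over $t\le T$ and using (4) and Lemma 3.1, we obtain

$$(\kappa^2-o(1))\,T\ \le\ (\operatorname{tr}J)\,V_T^2\ \le\ (\operatorname{tr}J)\,R_T^2/\lambda^2. \qquad ∎$$

This contains both the $\Omega(\sqrt T)$ and the $\Omega(T^{1/3})$ conclusions of [1, Theorem 5.2]. The latter is stated there through the intermediate expression $\max(T^\alpha,T^{1-2\alpha})$, whose two terms we also recover.

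**Corollary 5.2:** In the setting of Theorem 5.1, a regular $\alpha$-fast convergent policy has $R_T=\Omega(T^\alpha)$. A policy with $\mathbf E\|v_t\|^2=\Omega(t^{-2\alpha})$ has $R_T=\Omega(T^{1-2\alpha})$.

*Proof:* We may assume that the regret is finite. Completing the square in (1) gives

$$R_T=\sum_{t\le T}\mathbf E\,v_t^\top(B^\top B+\lambda I)v_t. \tag{5}$$

The second claim follows by summation. For the first, $\alpha\ge1/4$ would give $R_T=o(\sqrt T)$ by (5), contradicting Theorem 5.1. So $\alpha<1/4$, and $T^\alpha\le\sqrt T$. ∎

**Remark 5.3:** Three points in the wording of [1] need care.

1. The term $T^{1-2\alpha}$ is derived in [1, (15)] from a lower bound on the error, as in Corollary 5.2. It cannot follow from $\alpha$-fast convergence itself. For $\alpha<1/2$ and finite regret, that property and (5) give $R_T=o(T^{1-2\alpha})$.
2. The second assertion of [1, Theorem 5.2] does not repeat the word "regular", although its proof uses regularity. Without regularity the assertion is false (Example A.1).
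3. Uniqueness of the optimal law excludes the case $\lambda=0$, $\ker B\ne\{0\}$, which nevertheless appears in [1, Example 4.5]. Both lower bounds fail in that example (Example A.2).

## VI. Discussion

The argument in [1] follows the small singular subspace of the policy's information matrix. That subspace changes with time and with the policy, which is why perturbation theory enters. The same matrix contains cross terms between $Kr_t$ and $v_t$, which the bias assumption controls. Here the directions $\theta z^\top$ are fixed in advance, and the cross terms vanish in these directions because $z^\top K=0$. No convergence rate has to be assumed, since the single quantity $V_T$ bounds both the information and the cumulative variance of $x_t$.

*Directions for Future Work:* In a plant with state, the deterministic vector $r_t$ is replaced by a random one whose law depends on the parameter. It would be useful to find a notion of regularity under which (4) carries over to that setting.

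## Appendix

In both examples $n=1$, $m=2$, $r_t=1$, $w_t\sim N(0,1)$ and $B=b^\top\neq0$. Then $K(b)=b/(\lambda+\|b\|^2)$. Let $e_1,e_2$ be the standard basis. At $b=e_1$, the kernel of $I_t^*$ is spanned by $e_2$, and $Ge_2=e_2/(1+\lambda)$. This plant is therefore $(1+\lambda)^{-2}$-uninformative at every time.

**Example A.1 (the rate is attained, and regularity is needed):** Let $\lambda=1$, so that $K$ and its derivative are bounded and continuous. Fix $a\in(0,1)$. In the $j$th block of four rounds, apply $\bar u_j\pm j^{-a/2}e_i$ for $i=1,2$. Here $\bar u_1=0$, and $\bar u_j$ depends only on earlier blocks.

Subtracting paired outputs cancels $\bar u_j$. Block $j$ thus yields an observation with law $N(b,\tfrac12j^{a}I)$, independent of the past. The precision-weighted mean of these observations before block $j$ is

$$\hat b_j\sim N(b,I/N_j),\qquad N_j=2\sum_{k<j}k^{-a}\asymp j^{1-a}.$$

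First take $a=1/2$ and $\bar u_j=K(\hat b_j)$. Then $\nabla_b\mathbf E_bu_t=\mathbf E_b\nabla K(\hat b_j)\to\nabla K(b)$, so the policy is regular. Also $\mathbf E\|v_t\|^2=O(t^{-1/2})$, so $R_T=O(\sqrt T)$ by (5).

Next take $a=3/4$ and use Hodges' device [11, Chapter 8]. Put $\bar u_j=K(e_1)$ if $\|\hat b_j-e_1\|\le N_j^{-1/4}$, and $\bar u_j=K(\hat b_j)$ otherwise. This moves the estimate by at most $N_j^{-1/4}$, so $\mathbf E\|v_t\|^2=O(t^{-1/8})$ for every $b$. The policy is therefore $\alpha$-fast convergent for $\alpha<1/16$. At $b=e_1$, the second case has probability $\exp(-\sqrt{N_j}/2)$, which is summable. At this plant,

$$R_T=O\Big(1+\sum_{j\le T}j^{-3/4}\Big)=O(T^{1/4})=o(T^{1/3}).$$

**Example A.2 (uniqueness is needed):** Let $\lambda=0$. The example uses the fact that unpenalized inputs can make an uninformative direction harmless; compare [9].

Write $u^\perp$ for $u$ rotated by a right angle. In the $j$th pair of rounds, apply $\bar u_j\pm j^{-1/8}\bar u_j^\perp$ in an order chosen by a fair coin. Let $\tilde b_j$ solve the two equations $y=\tilde b_j^\top u$ of this pair, and let $\hat b_j$ be the average of $\tilde b_1,\dots,\tilde b_{j-1}$. Put $\bar u_j=K(\hat b_j)$ if $j\ge3$ and $1/\log j\le\|\hat b_j\|\le\log j$, and $\bar u_j=e_1$ otherwise.

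Fix any $b\ne0$. If $w_\pm$ are the two noise terms of pair $j$, then

$$\tilde b_j-b=\frac{(w_++w_-)\,\bar u_j+j^{1/8}(w_+-w_-)\,\bar u_j^\perp}{2\|\bar u_j\|^2}.$$

These are martingale differences with $L^4$ norm $\tilde O(j^{1/8})$. Burkholder's inequality [12] gives $\|\sum d_k\|_{L^4}^2\le C\sum\|d_k\|_{L^4}^2$ for martingale differences $d_k$ in $\mathbb R^2$, with an absolute constant $C$. Hence $\mathbf E\hat b_j=b$ and $\|\hat b_j-b\|_{L^4}=\tilde O(j^{-3/8})$.

Define $\rho_j$ by

$$\bar u_j=K(b)+G(\hat b_j-b)+\rho_j .$$

For large $j$ we have $\|\rho_j\|\le O(\log j)\|\hat b_j-b\|^2$. This follows from Taylor's theorem when $\|\hat b_j-b\|\le\|b\|/2$, and from $\|\bar u_j\|\le\log j$ otherwise. Therefore

$$\|\rho_j\|_{L^2}=\tilde O(j^{-3/4}),\qquad\|\bar u_j-K(b)\|_{L^2}=\tilde O(j^{-3/8}).$$

The policy is thus $\alpha$-fast convergent for $\alpha<1/8$. It is $(1/2)$-unbiased because $\mathbf Ev_t=\mathbf E\rho_j$.

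To check regularity, keep $b$ fixed in the definition of $\rho_j$. Under any other plant $b'$,

$$\mathbf E_{b'}u_t=K(b)+G(b'-b)+\mathbf E_{b'}\rho_j .$$

The inputs up to time $t$ are bounded and $\rho_j$ grows at most linearly in the outputs, so we may differentiate under the Gaussian integral. At $b'=b$, the last term has Jacobian $\mathbf E\big[\rho_j\sum_{k<t}w_ku_k^\top\big]$. By Cauchy–Schwarz this is $\tilde O(t^{-3/4}\,t^{1/2})=o(1)$, so the policy is regular.

Finally, $b^\top K(b)=1$ and $b^\top K(b)^\perp=0$ imply $|1-b^\top u_t|\le2\|b\|\,\|\bar u_j-K(b)\|$. Squaring, taking expectations and summing gives $R_T=\tilde O(T^{1/4})=o(T^{1/3})$.
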